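# Subquadratic sample size for the lasso penalized D-trace estimator

Claude

*Autonomous unpublished manuscript*

## Summary

The lasso penalized D-trace loss of Zhang & Zou (2014) yields a sparse, positive-definite estimator of a precision matrix. Its published guarantees, like those of the graphical lasso, need at least of order $d^2\log p$ observations, where $p$ is the dimension and $d$ the maximum degree. We analyse the same estimator, on an arbitrary graph, below this sample size. For Gaussian data and their Lipschitz images, a penalty of order $(\log p/n)^{1/2}+d/n$ suffices under irrepresentability. We obtain sparse recovery, positive definiteness and sharper rates in three norms from as few as order $d\log p+d^{3/2}$ observations, and we weaken the irrepresentability condition. The exponent $3/2$ cannot be lowered by any choice of the penalty parameter. We also answer a question of Zhang and Zou by showing that the irrepresentability condition of the graphical lasso does not imply theirs.

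*Some key words*: D-trace loss; Gaussian concentration; Graphical model selection; Irrepresentability; Precision matrix; Sample complexity.

## 1. Introduction

Consider $n$ independent copies of a centred $p$-dimensional vector with covariance matrix $\Sigma^*$. Suppose that $\Theta^*=(\Sigma^*)^{-1}$ has at most $d$ nonzero entries per row, and write $\tau=(\log p/n)^{1/2}$. Zhang & Zou (2014) estimated $\Theta^*$ by minimizing a lasso penalized quadratic loss over positive-definite matrices. With its model constants held fixed, their Theorem 2 gives elementwise error $O(d\tau)$, operator norm error $O(d^2\tau)$ and no false edges when $n\gtrsim d^4\log p$. Lin et al. (2016) reached the same loss through score matching. They obtained elementwise error $O(\tau)$ when $n\gtrsim d^2\log p$ and the rows of $\Theta^*$ have bounded $\ell_1$ norm. This is the best published result for the estimator that we know of.

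The requirement $n\gtrsim d^2\log p$ also appears for the graphical lasso (Ravikumar et al., 2011), its nonconvex version (Loh & Wainwright, 2017), and the columnwise estimators of Liu & Luo (2015) and Cai et al. (2016). Sun et al. (2017) bounded the operator norm error through the spectral radius of the graph, but needed $n$ to exceed the total number of edges. Separate nodewise regressions work when $n\gtrsim d\log p$ (Meinshausen & Bühlmann, 2006; Wainwright, 2009), and attain the elementwise rate $\tau+d\log p/n$ (Ren et al., 2015), but they do not enforce positive definiteness. Their analysis does not transfer to the D-trace estimator, in which symmetry makes every column depend on all $p$ variables.

We show that the D-trace estimator does not need a quadratic sample size. Under the irrepresentability condition of Zhang and Zou, with fixed margin, it is enough that
$$
n\gtrsim \chi^2\log p+\chi d,
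$$
where $\chi$ measures the sensitivity of the population solution in operator norm. With their constants fixed, $\chi$ is at most of the order of the spectral radius of the graph, and the elementwise error is $O(\tau+d/n)$. Cancellation among edge signs can give $\chi\asymp d^{1/2}$ even on regular graphs. The sample size is then $d\log p+d^{3/2}$, and we prove that both terms are needed.

We use the primal-dual witness construction of Wainwright (2009). The new step is to compare the witness with its own mean instead of with $\Theta^*$. Its fluctuation is dominated by a Gaussian matrix supported on the graph, which gives the kind of square-root saving known for masked sample covariances (Levina & Vershynin, 2012; Chen et al., 2012). Integration by parts then bounds the bias in the estimating equation. The resulting term $d/n$ is analogous to the degrees-of-freedom adjustment of Bellec & Zhang (2022) in regression.

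## 2. Methodology

### 2·1. *The estimator*

Let $X$ have rows $x_1^{\rm T},\dots,x_n^{\rm T}$, let $\hat\Sigma=X^{\rm T}X/n$, and write $\langle A,B\rangle={\rm tr}(AB^{\rm T})$. We study the minimizer $\hat\Theta$ over symmetric matrices of
$$
\tfrac12\langle\Theta^2,\hat\Sigma\rangle-{\rm tr}(\Theta)+\lambda\sum_{i\ne j}|\Theta_{ij}|. \tag{1}
$$
Zhang and Zou add the constraint $\Theta\succ0$, or $\Theta\succeq\epsilon I$ for a small $\epsilon$. Theorem 1 bounds the smallest eigenvalue of $\hat\Theta$ from below, so it covers these versions too.

### 2·2. *The population problem*

Let $S$ be the support of $\Theta^*$, including the diagonal. Let $P$ set all entries outside $S$ to zero, and let $\mathcal H$ be the space of symmetric matrices supported on $S$. Put ${\rm sym}(A)=(A+A^{\rm T})/2$ and $\Gamma(U)=(\Sigma^*U+U\Sigma^*)/2$. For symmetric $Y$, let $G(Y)$ be the unique solution of
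$$
P\,\Gamma(U)=PY,\qquad U\in\mathcal H. \tag{2}
$$
In particular, $G(I)=\Theta^*$.

Suppose that $\hat\Sigma$ is replaced by $\Sigma^*$ in (1), and let $Z$ contain the off-diagonal signs of $\Theta^*$. A minimizer with the correct signed support must equal $\Theta^*-\lambda G(Z)$, and the gradient of the loss there is $-\lambda\Gamma G(Z)$. Our conditions concern these two quantities and their response to perturbations.

## 3. Theoretical results

### 3·1. *Notation*

We write $\|\cdot\|_\infty$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_2$ for the elementwise maximum, Frobenius and operator norms, and $\|\cdot\|$ for Euclidean length. Let $p\ge3$, $S_j=\{i:(i,j)\in S\}$ and $d=\max_j|S_j|$.

*Condition* 1. The eigenvalues of $\Sigma^*$ lie in $[1/M,M]$.

*Condition* 2. The observations are $x_t=f(g_t)$, where the $g_t$ are independent standard Gaussian vectors of any dimension, $f$ is $\sigma$-Lipschitz and $E(x_t)=0$.

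Condition 2 covers Gaussian distributions, Gaussian copulas with Lipschitz marginal transformations, and strongly log-concave distributions (Caffarelli, 2000).

Fix any symmetric set $T\subset S$ of off-diagonal positions. It may be empty, and the estimator does not use it. The entries in $T$ will be assumed large enough for their signs to be recovered. Let $\mathcal Z$ consist of all $Z\in\mathcal H$ with zero diagonal, $\|Z\|_\infty\le1$ and $Z_e={\rm sign}(\Theta^*_e)$ for $e\in T$. With maxima over $Z\in\mathcal Z$ and over symmetric $Y$ with $\|Y\|_2\le1$, define
$$
b_e=\max_Z|G(Z)_e|,\qquad \kappa_e=\max_Y|G(Y)_e|,\qquad \nu=\max_Y\|\Gamma G(Y)\|_\infty,
$$
$$
\chi=\max_Z\|G(Z)\|_2+\max_Y\|G(Y)\|_2 .
$$
Then $\kappa_e\le\chi$ and $1\le\nu\le M\chi$.

### 3·2. *The irrepresentability condition*

*Condition* 3. The margin $\alpha=1-\max_{Z\in\mathcal Z}\max_{e\notin S}|\Gamma G(Z)_e|$ is positive.

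When $T$ contains all edges, this is the analogue of the sign-dependent condition of Zhao & Yu (2006). By § 2·2, $\alpha\ge0$ is then necessary even if $\Sigma^*$ is known.

With $\Gamma^*=(\Sigma^*\otimes I+I\otimes\Sigma^*)/2$, Zhang and Zou assume that
$$
\max_{e\notin S}\|\Gamma^*_{e,S}(\Gamma^*_{S,S})^{-1}\|_1=1-\alpha_0<1. \tag{3}
$$
This implies $\alpha\ge\alpha_0$ and $\nu=1$ for every $T$. Example 1 shows that Condition 3 is strictly weaker.

The corresponding condition for the graphical lasso is
$$
\max_{e\notin S}\|(\Sigma^*\otimes\Sigma^*)_{e,S}\{(\Sigma^*\otimes\Sigma^*)_{S,S}\}^{-1}\|_1<1. \tag{4}
$$
Zhang & Zou (2014, § 6) asked whether (4) always implies (3). It does not.

**Proposition 1.** *There is a sequence of covariance matrices satisfying Condition 1 with $M=3$ along which the left-hand side of (4) tends to zero and that of (3) tends to infinity.*

### 3·3. *Rates of convergence*

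**Theorem 1.** *Assume Conditions 1–3 and let $\eta>0$. There are constants $C_1$ and $C_0\ge2MC_1$, depending only on $(M,\sigma,\eta)$, with the following property. Suppose that*
$$
C_0\alpha^{-1}(\tau+\nu d/n)\le\lambda\le(C_0\chi)^{-1}, \tag{5}
$$
*and that $|\Theta^*_e|>\delta_e$ for $e\in T$, where $\delta_e=\lambda b_e+C_1(\tau+\kappa_ed/n)$. Then, with probability at least $1-p^{-\eta}$, the minimizer $\hat\Theta$ exists and is unique, vanishes outside $S$, has the signs of $\Theta^*$ on $T$, and satisfies $\hat\Theta\succeq I/(2M)$ and*
$$
|\hat\Theta_e-\Theta^*_e|\le\delta_e\ \ (e\in S),\qquad
\|\hat\Theta-\Theta^*\|_{\rm F}\le2M|S|^{1/2}\lambda,\qquad
\|\hat\Theta-\Theta^*\|_2\le C_1\chi\lambda .
$$

To compare this with earlier results, let $K_e$ be the $\ell_1$ norm of row $e$ of $(\Gamma^*_{S,S})^{-1}$. Let $K$ be the $p\times p$ matrix with these entries on $S$ and zeros elsewhere. The constant used by Zhang and Zou is $\kappa_\Gamma=\max_eK_e$. We have $\max(b_e,\kappa_e,1/M)\le K_e$ on $S$, and $\chi\le2\|K\|_2$. Taking $T$ empty gives the following result, which needs no minimum signal strength.

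**Corollary 1.** *Assume Conditions 1 and 2 and (3), and let $\lambda=C_0\alpha_0^{-1}(\tau+d/n)$. There is a constant $C=C(M,\sigma,\eta)$ such that, if*
$$
n\ge C\bigl(\alpha_0^{-2}\|K\|_2^2\log p+\alpha_0^{-1}\|K\|_2\,d\bigr),
$$
*then with probability at least $1-p^{-\eta}$ the estimator is positive definite, vanishes outside $S$, and satisfies*
$$
|\hat\Theta_e-\Theta^*_e|\le2K_e\lambda,\qquad
\|\hat\Theta-\Theta^*\|_{\rm F}\le2M|S|^{1/2}\lambda,\qquad
\|\hat\Theta-\Theta^*\|_2\le C\|K\|_2\lambda .
$$
*In particular, every entry with $|\Theta_e^*|>2K_e\lambda$ receives the correct sign.*

Here $\|K\|_2\le\kappa_\Gamma\rho_S$, where $\rho_S\le\min(d,|S|^{1/2})$ is the spectral radius of the indicator matrix of $S$. For fixed $\kappa_\Gamma$ and $\alpha_0$, the required sample size is therefore never more than order $d^2\log p$. Wherever the theorem of Zhang and Zou also applies, all three error bounds improve on it by a factor of at least order $d$. No bound on the row sums of $\Sigma^*$ or $\Theta^*$ is used.

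If the edges can be oriented with out-degree at most $a$, then $\rho_S\le1+2(ad)^{1/2}$. Hence $n\gtrsim d\log p+d^{3/2}$ suffices on all graphs of bounded arboricity, including planar graphs.

On every graph, and for all sub-Gaussian vectors, a simpler argument separates $d^2$ from $\log p$ in the selection and elementwise guarantees.

**Theorem 2.** *Assume Condition 1 and (3), and suppose that $a^{\rm T}x_1$ is sub-Gaussian with parameter $\sigma$ for every unit vector $a$. There is a constant $C=C(M,\sigma,\eta)$ such that, if $n\ge C\alpha_0^{-2}\kappa_\Gamma^2(d^2+d\log p)$ and $\lambda\ge C\alpha_0^{-1}\tau$, then with probability at least $1-p^{-\eta}$ the minimizer $\hat\Theta$ exists and is unique, vanishes outside $S$, and satisfies $\|\hat\Theta-\Theta^*\|_\infty\le2\kappa_\Gamma\lambda$.*

### 3·4. *Examples*

The calculations for both examples are in the Appendix.

*Example* 1. Let $A$ be a signed adjacency matrix of a triangle-free graph, with $A^2=wI$, and let $\Theta^*=I+A/(2w^{1/2})$. Such matrices include complete bipartite graphs signed by a Hadamard matrix, and the signed hypercubes of Huang (2019). The graph is regular and $d=w+1$.

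Taking $T$ to be all edges gives $\alpha=1$, $b_e=1$ on $T$, $\kappa_e\le3$, $\nu\le6$ and $\chi\le5d^{1/2}$. If $n\ge C(d\log p+d^{3/2})$, Theorem 1 gives exact signed recovery, positive definiteness and
$$
\|\hat\Theta-\Theta^*\|_2\le C\{(d\log p/n)^{1/2}+d^{3/2}/n\}.
$$
In contrast, $\kappa_\Gamma\ge w^{1/2}/2$, and (3) fails in the Hadamard case when $w>16$.

*Example* 2. Suppose that $|S_j\cap S_l|\le q$ for all $j\ne l$, where $q\ge1$. Every graph without four-cycles satisfies this with $q=3$. If
$$
q^{1/2}\|\Sigma^*-{\rm diag}(\Sigma^*)\|_2\le\tfrac12\min_i\Sigma^*_{ii},
$$
then $\kappa_e\le2M$, $\nu\le2M^2$ and $\chi\le\max_Z\|G(Z)\|_2+2Md^{1/2}$. On such graphs, Theorem 1 depends only on the margin and the bias of the population solution.

### 3·5. *Sharpness*

Let $\varepsilon_0,\dots,\varepsilon_m$ be independent standard normal variables, with $m\ge16$. Consider the vector with coordinates
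$$
\varepsilon_0,\qquad\varepsilon_l-r_l\varepsilon_0\quad(l=1,\dots,m), \tag{6}
$$
where $r_1=r_2=1/4$ and $r_l=m^{-1/2}$ for $l\ge3$. Its graph is a star, with $\Theta^*_{0l}=r_l$ and $d=p=m+1$.

**Theorem 3.** *With $T$ the set of all edges, model (6) satisfies Conditions 1–3 with $\alpha\ge3/4$ and $\chi=O(d^{1/2})$. The quantities $M$, $\sigma$, $\nu$, $\max_e\kappa_e$ and $\max_{e\in T}b_e$ are bounded. Suppose that $m\to\infty$, $n/m\to\infty$ and $n/m^{3/2}\to0$. Then, with probability tending to one, there is no $\lambda\ge0$ for which a minimizer of (1), over symmetric or over positive-definite matrices, has the signed support of $\Theta^*$.*

Theorem 1 gives exact recovery in this model when $n\ge Cd^{3/2}$, so the exponent is exact.

The term $d\log p$ is needed by every method. Add isolated vertices to (6) and let the position of one weak leaf be unknown. The pairwise Kullback–Leibler divergences are $O(n/m)$, so Fano's inequality requires $n\gtrsim m\log(p-m)$, as in Wang et al. (2010).

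## 4. Discussion

When the model constants are bounded, $\chi\asymp d^{1/2}$ and the weakest edges have size of order $d^{-1/2}$, the worst-case sample size of the D-trace estimator is of order $d\log p+d^{3/2}$. This matches the information-theoretic limit when $d\lesssim\log^2p$. For larger degrees, symmetry has a cost that nodewise regression avoids: overfitting at a hub inflates its column by a relative amount of order $d/n$, and the constraint passes this error to neighbouring columns.

Our assumptions are not weaker than those of Zhang and Zou in every respect. We bound the spectrum, and we impose joint tail conditions where they use marginal ones. For regular graphs with no information on signs, Corollary 1 still needs order $d^2\log p$ observations for positive definiteness. We do not know whether Theorem 1 holds for all sub-Gaussian vectors, or whether it has an analogue for the graphical lasso.

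## Appendix: technical proofs

### *Preliminaries*

Put $u=d+\log p$, $\Delta=\hat\Sigma-\Sigma^*$ and $[Y]_q=(E|Y|^q)^{1/q}$. For an $n\times p$ matrix $A$, let $A_J$ consist of the columns indexed by $J$. For $v\in\mathbb R^p$, put $|v|_S=\max_j\|v_{S_j}\|$. Constants $c,C>0$ depend only on $(M,\sigma,\eta)$, and do not depend on $C_0$ once it is large enough. We use five standard facts.

(F1) If all unit projections of $x_1$ are sub-Gaussian with parameter $\sigma$, as they are under Condition 2, and $\Pi$ projects onto a fixed subspace of dimension $r$, then with probability at least $1-2e^{-t}$,
$$
\|\Pi\Delta\Pi\|_2\le C[\{(r+t)/n\}^{1/2}+(r+t)/n].
$$
See Vershynin (2018, §§ 4.6–4.7).

(F2) Let $\Phi$ be a locally Lipschitz function of a standard Gaussian vector $g$, with values in a Euclidean space. Suppose that its Jacobian has operator norm at most $\ell(g)$ almost everywhere, and let $W$ be standard Gaussian in the target space. For any seminorm $\psi$ and $q\ge1$,
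$$
[\psi(\Phi-E\Phi)]_q\le(\pi/2)[\ell]_q[\psi(W)]_q .
$$
Indeed, the Maurey–Pisier inequality (Pisier, 1986, Theorem 2.2) bounds the left-hand side by $(\pi/2)[\psi\{D\Phi(g)g'\}]_q$, where $g'$ is an independent copy of $g$. Given $g$, the vector $D\Phi(g)g'$ is Gaussian with covariance at most $\ell^2I$. Add an independent Gaussian vector to make the covariance $\ell^2I$, and apply Jensen's inequality.

(F3) If $W$ is standard Gaussian in $(\mathcal H,\|\cdot\|_{\rm F})$, then $[\|W\|_2]_2\le Cu^{1/2}$, by Bandeira & van Handel (2016, Theorem 1.1) and Gaussian concentration. If $W$ is standard Gaussian in $\mathbb R^p$, then $[|W|_S]_4\le Cu^{1/2}$, by a union bound.

(F4) If $k$ is a real $\sigma$-Lipschitz function with $Ek(g)=0$, put $\zeta(z)=\int_0^1E\nabla k\{sz+(1-s^2)^{1/2}g\}\,{\rm d}s$. Then $\|\zeta\|\le\sigma$, and $E\{k(g)h(g)\}=E\{\zeta(g)^{\rm T}\nabla h(g)\}$ for locally Lipschitz $h$ with polynomially bounded gradient. This is the Gaussian covariance identity; see Chatterjee (2009).

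(F5) If a set has standard Gaussian measure at least $1/2$, then $g$ lies within distance $t$ of it with probability at least $1-e^{-t^2/2}$ (Ledoux, 2001).

### *Proofs of Theorems 1 and 2*

**Lemma A1.** *Suppose that every $X_{S_j}$ has full column rank. Then*
$$
\tfrac12\langle\Theta^2,\hat\Sigma\rangle-{\rm tr}(\Theta)+\lambda\max_{Z\in\mathcal Z}\langle Z,\Theta\rangle
$$
*has a unique minimizer $\tilde\Theta$ over $\mathcal H$. Put $N={\rm sym}(\Delta\tilde\Theta)$ and $R={\rm sym}(\hat\Sigma\tilde\Theta)-I$. For some $\tilde Z\in\mathcal Z$ maximizing $\langle Z,\tilde\Theta\rangle$,*
$$
PR=-\lambda\tilde Z,\qquad\tilde\Theta-\Theta^*=-G(\lambda\tilde Z+N),\qquad R=N-\Gamma G(N)-\lambda\Gamma G(\tilde Z). \tag{A1}
$$
*If $|R_e|<\lambda$ outside $S$ and $\tilde\Theta$ has the signs of $\Theta^*$ on $T$, then $\tilde\Theta$ is the unique minimizer of (1).*

**Lemma A2.** *Under Conditions 1–3 and (5), there are a deterministic $\bar\Theta\in\mathcal H$ and a deterministic symmetric $B$ with*
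$$
\|\bar\Theta-\Theta^*\|_2\le C\chi\lambda,\qquad\|B\|_2\le Cu/n,
$$
*for which the following holds. For each $V\in\mathcal H$ with $\|V\|_{\rm F}\le1$, with probability at least $1-p^{-\eta-4}$, every $X_{S_j}$ has full column rank and*
$$
\|\tilde\Theta-\bar\Theta\|_2\le C(u/n)^{1/2},\qquad|\langle V,N-B\rangle|\le C\tau .
$$

We first record some consequences of (5). Choose $Z\in\mathcal Z$ with entries $\pm1$ on all edges. Since $P\Gamma G(Z)=Z$ has a column of length $(d-1)^{1/2}$, we have $M\|G(Z)\|_2\ge(d-1)^{1/2}$. Also $M\|G(I)\|_2\ge1$, so $\chi\ge d^{1/2}/M$. Together with $\chi(\tau+d/n)\le C_0^{-2}$, this shows that each of
$$
\lambda,\qquad d\log p/n,\qquad(1+dn^{-1/2})(u/n)^{1/2},\qquad\chi\tau,\qquad\chi u/n \tag{A2}
$$
is smaller than any prescribed constant when $C_0$ is large. Moreover, $u/n\le\lambda$ and $(u/n)^{1/2}\le(2d)^{1/2}\tau\le C\chi\lambda$.

Both $G$ and $\Gamma$ have norm at most $M$ with respect to $\|\cdot\|_{\rm F}$. Thus each functional $Y\mapsto G(Y)_e$ or $Y\mapsto\Gamma G(Y)_e$ equals $\langle V,Y\rangle$ for some $V\in\mathcal H$ with $\|V\|_{\rm F}\le M^2$. Apply Lemma A2 to all of them. Since $u/n=d/n+\tau^2$ and $\kappa_e\tau,\nu\tau\le C$, we obtain
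$$
|G(N)_e|\le C(\tau+\kappa_ed/n),\qquad\|\Gamma G(N)\|_\infty\le C(\tau+\nu d/n). \tag{A3}
$$
Because $\bar\Theta$ is deterministic with bounded norm, (F1) for subspaces of dimension at most $2$ and at most $d+1$ gives
$$
\|N\|_\infty\le\|\Delta\bar\Theta\|_\infty+\max_{j,k}\|\Delta_{j,S_k}\|\,\|\tilde\Theta-\bar\Theta\|_2\le C(\tau+d/n). \tag{A4}
$$
By a union bound, these inequalities hold together with probability at least $1-p^{-\eta}$.

For $e\notin S$, (A1), (A3) and (A4) give
$$
|R_e|\le(1-\alpha)\lambda+C(\tau+\nu d/n)<\lambda .
$$
For $e\in S$, they give $|\tilde\Theta_e-\Theta^*_e|\le\delta_e$, so the signs on $T$ are correct. Hence $\hat\Theta=\tilde\Theta$ by Lemma A1.

The Frobenius bound follows from (A1) and $\|N\|_\infty\le\lambda$. Lemma A2 gives $\|\hat\Theta-\Theta^*\|_2\le C_1\chi\lambda\le1/(2M)$, whence $\hat\Theta\succeq I/(2M)$. This proves Theorem 1.

For Theorem 2, take $T$ empty. By (F1), with probability at least $1-p^{-\eta}$ every $X_{S_j}$ has full column rank, $\|\Delta\Theta^*\|_\infty\le C\tau$ and $\max_{j,k}\|\Delta_{j,S_k}\|\le C(u/n)^{1/2}$. By (A1), $\|\tilde\Theta-\Theta^*\|_\infty\le\kappa_\Gamma(\lambda+\|N\|_\infty)$. Therefore
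$$
\|N\|_\infty\le C\tau+C(ud/n)^{1/2}\kappa_\Gamma(\lambda+\|N\|_\infty)\le\alpha_0(2\lambda+\|N\|_\infty)/8,
$$
so $\|N\|_\infty\le2\alpha_0\lambda/7$. Outside $S$, (3) gives $|R_e|\le(1-\alpha_0)\lambda+2\|N\|_\infty<\lambda$. Lemma A1 completes the proof. ∎

### *Proof of Lemma A1*

The quadratic form $\langle U^2,\hat\Sigma\rangle=\|XU\|_{\rm F}^2/n$ is positive definite on $\mathcal H$, which gives existence and uniqueness. The first identity in (A1) is the optimality condition. The others follow from $R=\Gamma(\tilde\Theta-\Theta^*)+N$.

If the signs on $T$ are correct, then $\tilde Z$ is a subgradient of the off-diagonal $\ell_1$ norm at $\tilde\Theta$. The value of (1) at any symmetric $\Theta$ thus exceeds its value at $\tilde\Theta$ by at least
$$
\frac1{2n}\|X(\Theta-\tilde\Theta)\|_{\rm F}^2+\sum_{e\notin S}(\lambda-|R_e|)|\Theta_e|,
$$
which is positive unless $\Theta=\tilde\Theta$. ∎

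### *Proof of Lemma A2*

(a) *Stability.* Regard all quantities as functions of $g=(g_1,\dots,g_n)$. Let $S_j^{(2)}=\bigcup_{k\in S_j}S_k$, which has at most $d^2$ elements. Let $\Omega$ be the set of $g$ for which, for all $j$, the singular values of $X_{S_j}$ lie in $[2c_1n^{1/2},Cn^{1/2}]$ and
$$
\|X_{S_j^{(2)}}\|_2\le C(n^{1/2}+d).
$$
By (F1) and (A2), the constants can be chosen so that ${\rm pr}(\Omega^{\rm c})\le e^{-cn}$. The variable $\iota=p\,1(g\notin\Omega)$ then satisfies $[\iota]_2\le Cn^{-2}$.

Define the cut-off
$$
\phi(g)=\max\{0,\ 1-\sigma\,{\rm dist}(g,\Omega)/(c_1n^{1/2})\}.
$$
Where $\phi>0$, the bounds defining $\Omega$ hold with $c_1$ in place of $2c_1$ and a larger $C$. Pairing the first identity of (A1) with $\tilde\Theta$ shows that on this set $c_1^2\|\tilde\Theta\|_{\rm F}\le\|I-\lambda\tilde Z\|_{\rm F}\le p$. There we also have $\|P(\Delta U)\|_{\rm F}\le C\|U\|_{\rm F}$ for $U\in\mathcal H$, by working column by column.

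Take $g,g'$ in $\{\phi>0\}$, and use primes for quantities evaluated at $g'$. Subtract the optimality conditions, pair with $\tilde\Theta'-\tilde\Theta$, and use $\langle\tilde Z'-\tilde Z,\tilde\Theta'-\tilde\Theta\rangle\ge0$. This bounds the first term in
$$
\|\tilde\Theta'-\tilde\Theta\|_{\rm F}+\|P(N'-N)\|_{\rm F}\le C\|P\{(\hat\Sigma'-\hat\Sigma)\tilde\Theta\}\|_{\rm F}. \tag{A5}
$$
The second term is bounded using $N'-N={\rm sym}\{(\hat\Sigma'-\hat\Sigma)\tilde\Theta+\Delta'(\tilde\Theta'-\tilde\Theta)\}$.

With $H=X'-X$, we have $n(\hat\Sigma'-\hat\Sigma)=X'^{\rm T}H+H^{\rm T}X$. Summing over columns for the first product and over rows for the second,
$$
\|P(X'^{\rm T}H\tilde\Theta)\|_{\rm F}\le Cn^{1/2}\|\tilde\Theta\|_2\|H\|_{\rm F},\qquad
\|P(H^{\rm T}X\tilde\Theta)\|_{\rm F}\le\max_j\|(X\tilde\Theta)_{S_j}\|_2\|H\|_{\rm F}.
$$
Write $L(U)=\|U\|_2+n^{-1/2}\max_j\|(XU)_{S_j}\|_2$. We conclude that
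$$
\|\tilde\Theta'-\tilde\Theta\|_{\rm F}+\|P(N'-N)\|_{\rm F}\le Cn^{-1/2}L(\tilde\Theta)\,\|g'-g\|, \tag{A6}
$$
where $L(\tilde\Theta)$ is evaluated at $g$ only.

(b) *Fluctuation.* Put $F=\phi\tilde\Theta$ and $Q=\phi N$, both zero where $\phi=0$. They are invariant under permutations of the observations. Define
$$
\bar\Theta=EF,\qquad B=EQ,\qquad\xi=F-\bar\Theta,\qquad\beta=1+\|\bar\Theta\|_2,\qquad\omega=[\|\xi\|_2]_2 .
$$
The maps $F$ and $PQ$ are bounded and Lipschitz, and $\nabla\phi=0$ almost everywhere on $\Omega$. By (A6), their Jacobians have norm at most
$$
\ell=C\{n^{-1/2}L(F)+\iota\}.
$$

The columns of $\xi$ indexed by $S_j$ are supported on $S_j^{(2)}$. Hence
$$
L(F)\le L(\bar\Theta)+C(1+dn^{-1/2})\|\xi\|_2
$$
where $\phi>0$, and the same holds trivially elsewhere. Applying (F1) to the $p$ fixed subspaces spanned by the columns of $\bar\Theta$ indexed by $S_j$ gives $[L(\bar\Theta)]_2\le C\beta$. Now (F2) and (F3) yield
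$$
\omega\le Cu^{1/2}[\ell]_2\le C(u/n)^{1/2}\{\beta+(1+dn^{-1/2})\omega\}.
$$
By (A2), the coefficient of $\omega$ on the right is at most $1/2$. Since $\omega$ is finite,
$$
\omega\le C\beta(u/n)^{1/2},\qquad[\ell]_2\le C\beta n^{-1/2},\qquad[L(F)]_2\le C\beta . \tag{A7}
$$

(c) *Bias.* For $U\in\mathcal H$ and vectors $v,y$, we have
$$
\|Uy\|\le|y|_S\|U\|_{\rm F},\qquad\|P(vy^{\rm T})\|_{\rm F}=\|P(yv^{\rm T})\|_{\rm F}\le\|v\|\,|y|_S . \tag{A8}
$$
Let $y=Fx_1$. Since $|x_1|_S\le Cn^{1/2}$ where $\phi>0$, the Jacobian of $y$ has norm at most $Cn^{1/2}\ell$. By exchangeability, each coordinate satisfies $Ey_k^2=n^{-1}E\|XFe_k\|^2\le C\beta^2$, where $e_k$ is the $k$th coordinate vector. Thus $|Ey|_S\le C\beta d^{1/2}$, and (F2), (F3) and (A7) give
$$
[|y|_S]_2\le C\beta u^{1/2},\qquad[|x_1|_S]_4\le Cu^{1/2}. \tag{A9}
$$

Fix unit vectors $a,b$, and take $\zeta$ from (F4) for $k=a^{\rm T}f$. Put $v_t=Df(g_t)\zeta(g_t)$. These vectors are independent, $\|v_t\|\le\sigma^2$, and (F4) gives $Ev_t=\Sigma^*a$. Let $\partial$ denote differentiation in $g_1$ in the direction $\zeta(g_1)$. Exchangeability and (F4) give
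$$
a^{\rm T}E(\hat\Sigma F)b=E\{(a^{\rm T}x_1)(x_1^{\rm T}Fb)\}=E(v_1^{\rm T}Fb)+E\{x_1^{\rm T}(\partial F)b\}.
$$
By exchangeability again, $v_1$ may be replaced by $\bar v=n^{-1}\sum_tv_t$ in the first term on the right. Therefore
$$
a^{\rm T}E(\Delta F)b=E\{(\bar v-E\bar v)^{\rm T}\xi b\}+E\{x_1^{\rm T}(\partial F)b\}. \tag{A10}
$$
The first term is at most $\sigma^2n^{-1/2}\omega\le C\beta u/n$ in absolute value.

For the second term, $n\,\partial\hat\Sigma=v_1x_1^{\rm T}+x_1v_1^{\rm T}$. Taking difference quotients in (A5) and using (A8), we have almost everywhere
$$
\|\partial F\|_{\rm F}\le Cn^{-1}(|y|_S+\|F\|_2|x_1|_S)+C\iota .
$$
By (A7)–(A9) and the Cauchy–Schwarz inequality, the second term of (A10) is bounded in absolute value by $E(|x_1|_S\|\partial F\|_{\rm F})\le C\beta u/n$. As $B={\rm sym}\{E(\Delta F)\}$, it follows that $\|B\|_2\le C\beta u/n$.

Multiply the second identity of (A1) by $\phi$ and take expectations. Since $\mathcal Z$ is convex, $E(\phi\tilde Z)/E\phi\in\mathcal Z$. Hence
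$$
\|\bar\Theta-\Theta^*\|_2\le Me^{-cn}+\chi\lambda+C\beta\chi u/n .
$$
By (A2), this forces $\beta\le C$. The bounds on $\bar\Theta$ and $B$ in the lemma follow.

(d) *Probability bound.* By (F2) and (A7), $[\langle V,Q-B\rangle]_2\le Cn^{-1/2}$. By Markov's inequality, the set of points in $\Omega$ at which
$$
L(\tilde\Theta)\le C,\qquad\|\tilde\Theta-\bar\Theta\|_2\le C(u/n)^{1/2},\qquad|\langle V,N-B\rangle|\le Cn^{-1/2}
$$
has probability at least $1/2$. By (F5), with probability at least $1-p^{-\eta-4}$ the observed point belongs to $\Omega$ and lies within $C(\log p)^{1/2}$ of a point in this set. Apply (A6), evaluating $L$ at the latter point. Both $\tilde\Theta$ and $PN$ change by at most $C\tau$ in Frobenius norm, which proves the lemma. ∎

### *Proof of Theorem 3*

The vector (6) and $(\varepsilon_0,\dots,\varepsilon_m)$ are linear images of each other, under maps of norm at most $1+\|r\|<5^{1/2}$. Conditions 1 and 2 follow.

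For a positive-definite $\Sigma$, consider the equation $P\,{\rm sym}(\Sigma U)=PY$ with $U\in\mathcal H$, and put $t_l=U_{0l}$. The diagonal equations give
$$
U_{ll}=\frac{Y_{ll}-\Sigma_{0l}t_l}{\Sigma_{ll}},\qquad U_{00}=\frac{Y_{00}-\sum_l\Sigma_{0l}t_l}{\Sigma_{00}}. \tag{A11}
$$
The remaining equations become
$$
(\Lambda t)_l+v_lt_l=2Y_{0l}-\Sigma_{0l}\left(\frac{Y_{00}}{\Sigma_{00}}+\frac{Y_{ll}}{\Sigma_{ll}}\right), \tag{A12}
$$
where $\Lambda_{kl}=\Sigma_{kl}-\Sigma_{k0}\Sigma_{0l}/\Sigma_{00}$ and $v_l=\Sigma_{00}-\Sigma_{0l}^2/\Sigma_{ll}$.

For $\Sigma=\Sigma^*$, we have $\Lambda=I$ and $v_l=(1+r_l^2)^{-1}$. If $\|Y\|_2\le1$, then $\|t\|$ and the diagonal of $U$ are bounded, so $\|G(Y)\|_2\le C$. If $Y$ is the sign matrix $Z$, then $t_l=2/(1+v_l)\le2$ and $\|G(Z)\|_2\le Cm^{1/2}$. In that case $(\Sigma^*U)_{kl}=-r_kv_lt_l$ for distinct leaves, which is at most $1/4$ in absolute value. This verifies the stated constants.

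A minimizer over the open positive-definite cone is also an unconstrained minimizer, so it suffices to treat the latter. Put $\delta=m/n$. Then $\delta\to0$, $m^{-1/2}=o(\delta)$ and $\|\Delta\|_\infty=o_{\rm p}(\delta)$. A minimizer with the correct signed support solves (A11) and (A12) with $\Sigma=\hat\Sigma$ and $Y=I-\lambda Z$. Thus
$$
(D+W)t=h-2\lambda\mathbf 1,\qquad h_l=-\hat\Sigma_{0l}(\hat\Sigma_{00}^{-1}+\hat\Sigma_{ll}^{-1}),
$$
where $D$ is diagonal with $D_l=\hat\Lambda_{ll}+\hat v_l$, and $W$ is the off-diagonal part of $\hat\Lambda$.

We have $\|W\|_2=O_{\rm p}(\delta^{1/2})$, $\|h\|=O_{\rm p}(1)$ and $D_l=1+v_l+o_{\rm p}(\delta)$ uniformly in $l$. With probability tending to one, the spectrum of $D+W$ lies in $[1/2,3]$. Correct signs require $\mathbf 1^{\rm T}t>0$, so every successful $\lambda$ satisfies
$$
\lambda\le3\|h\|m^{-1/2}=o_{\rm p}(\delta). \tag{A13}
$$

The matrix $n\hat\Lambda$ is standard Wishart with $n-1$ degrees of freedom and is independent of row $0$ of $\hat\Sigma$. Condition on that row and on the diagonal of $\hat\Lambda$. Then $D$ and $h$ are fixed, and $W_{kl}=(\hat\Lambda_{kk}\hat\Lambda_{ll})^{1/2}z_k^{\rm T}z_l$ for independent uniform unit vectors $z_l\in\mathbb R^{n-1}$.

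Let $y$ be either $h$ or $m^{-1/2}\mathbf 1$, and expand $\{(D+W)^{-1}y\}_1$ to second order in $W$. The remainder is $O_{\rm p}(\delta^{3/2})$. The linear term has conditional mean zero and variance $O_{\rm p}(1/n)$, so it is $o_{\rm p}(\delta)$. The quadratic term is
$$
D_1^{-1}\sum_k(WD^{-1}W)_{1k}\,y_k/D_k .
$$
Here $(WD^{-1}W)_{11}=\delta/2+o_{\rm p}(\delta)$ by the law of large numbers.

The summands with $k\ne1$ are conditionally orthogonal, as is seen by changing the sign of $z_k$. Given also $z_1$ and $z_k$, the products $(z_1^{\rm T}z_l)(z_l^{\rm T}z_k)$ for $l\ne1,k$ are independent, with mean $z_1^{\rm T}z_k/(n-1)$ and second moment $O(n^{-2})$. The summands with $k\ne1$ therefore have total conditional second moment $O_{\rm p}(m/n^2+m^2/n^3)=o_{\rm p}(\delta^2)$. Consequently,
$$
\{(D+W)^{-1}y\}_1=\frac{y_1}{D_1}\left(1+\frac{\delta}{2D_1}\right)+o_{\rm p}(\delta).
$$

Since $h_1/D_1=r_1+o_{\rm p}(\delta)$, we obtain, uniformly over $\lambda$ satisfying (A13),
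$$
t_1=r_1+\frac{r_1\delta}{2(1+v_1)}+o_{\rm p}(\delta).
$$
By (A11), $(\hat\Sigma\hat\Theta)_{21}=-r_2v_1(t_1-r_1)+o_{\rm p}(\delta)$. The same holds with the indices $1$ and $2$ exchanged. The gradient of the loss at the non-edge $(1,2)$ is thus $-c\delta+o_{\rm p}(\delta)$ for a numerical constant $c>0$. Optimality requires its absolute value to be at most $\lambda$, contradicting (A13). ∎

### *Proof of Proposition 1*

Let $m\to\infty$ through powers of two, and put $\theta=1/(2m^{1/2})$ and $a=m^{-1/4}$. Let $H$ be $\theta$ times a symmetric Hadamard matrix, so that $H^2=I/4$. Give coordinates $1,\dots,m$ the covariance $I+H$. Let coordinate $0$ be $a$ times coordinate $1$ plus independent noise of unit variance.

Since $(I+H)^{-1}=4(I-H)/3$, the graph is a clique together with the pendant edge $(0,1)$. Condition 1 holds with $M=3$ for large $m$.

For $j\ge2$, put $\gamma=\Sigma^*_{j1}/\Sigma^*_{11}$. Then $\Sigma^*(e_0-ae_1)=e_0$, while $\Sigma^*(e_j-\gamma e_1)$ vanishes at coordinates $0$ and $1$. For any $U$ supported on $S$, the matrix $W=\Sigma^*U\Sigma^*$ therefore satisfies
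$$
W_{j0}=aW_{j1}+\gamma W_{10}-a\gamma W_{11},
$$
and likewise for $W_{0j}$. As $|\gamma|\le2\theta$, the left-hand side of (4) is at most $a+4\theta\to0$.

Now let $J=e_1e_2^{\rm T}-e_2e_1^{\rm T}$, and let $U=HJ-JH$ on the clique, with zeros in row and column $0$. This matrix is symmetric, $\|U\|_\infty\le2\theta$, and $HU=J/4-HJH$ is antisymmetric. Hence $\Gamma(U)=U$ on the clique, and $\Gamma(U)_{0j}=a(U+HU)_{1j}/2$. It follows that
$$
\|P\Gamma(U)\|_\infty\le2\theta,\qquad\Gamma(U)_{02}\ge\frac a2\left(\frac14-2\theta-2\theta^2\right).
$$
The left-hand side of (3) is at least the ratio of the second bound to the first, which is asymptotic to $m^{1/4}/8$. ∎

### *Calculations for the examples*

Let $\|U\|_{\rm c}$ be the largest column length of $U$. For $U\in\mathcal H$, we have $\|U\|_2\le d^{1/2}\|U\|_{\rm c}$ and $\|\Gamma(U)\|_\infty\le\|\Sigma^*\|_2\|U\|_{\rm c}$.

In Example 1, put $\theta=1/(2w^{1/2})$, so that $\Sigma^*=4(I-\theta A)/3$. The matrix $\Theta^*A=A+\theta wI$ lies in $\mathcal H$ and satisfies $\Gamma(\Theta^*A)=A$. It therefore equals $G(A)$. This gives $\alpha=1$, $b_e=1$ on edges, $\|G(A)\|_2\le3w^{1/2}/2$ and $\kappa_\Gamma\ge\theta w$.

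For $\|Y\|_2\le1$, split $G(Y)$ into its diagonal part $D$ and off-diagonal part $O$. As there are no triangles, (2) reads
$$
O_{ij}=\tfrac34Y_{ij}+\tfrac12\theta A_{ij}(D_i+D_j)\ \text{ on edges},\qquad D_i=\tfrac34Y_{ii}+\theta(AO)_{ii}.
$$
Substitution gives $|D_i|\le\tfrac34|(\Theta^*Y)_{ii}|+\tfrac14\|D\|_\infty$. Hence $\|D\|_\infty\le3/2$ and $\|G(Y)\|_{\rm c}\le3$, which gives the remaining constants.

In the Hadamard case, take distinct $j,k$ on the same side and $U=2\,{\rm sym}(Ae_ke_j^{\rm T})$. Then $\|P\Gamma(U)\|_\infty=4/3$ and $|\Gamma(U)_{jk}|=w^{1/2}/3$, so (3) fails for $w>16$.

In Example 2, let $O=\Sigma^*-{\rm diag}(\Sigma^*)$ and $U=G(Y)$ with $\|Y\|_2\le1$. Each column of $P(OU)$ has length at most $\|O\|_2\|U\|_{\rm c}$. Its $j$th row has squared length at most
$$
\|U\|_{\rm c}^2\sum_{l\ne j}O_{jl}^2|S_j\cap S_l|\le q\|O\|_2^2\|U\|_{\rm c}^2 .
$$
Thus (2) gives $(\min_i\Sigma^*_{ii})\|U\|_{\rm c}\le1+q^{1/2}\|O\|_2\|U\|_{\rm c}$, and so $\|U\|_{\rm c}\le2M$. ∎
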